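# NEAR-MMSE DENOISING WITH GREEDY-LIKE PURSUIT, FOR EVERY PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Giryes and Elad proved that greedy-like pursuit algorithms denoise a sparsely represented signal to within a constant and a log-factor of the support oracle. We remove the log-factor and replace the oracle by the minimum mean squared error (MMSE) estimator, taken at a larger noise level. The algorithm is Iterative Hard Thresholding with the thresholding replaced by the white-noise posterior mean of a prior. The prior is arbitrary, so the support and the coefficients may have any dependence, and the dictionary only has to satisfy the Restricted Isometry Property (RIP). The constant in the bound and the increase in the noise level both tend to one as the RIP constant tends to zero. A version for individual signals recovers the guarantee of Giryes and Elad under a weaker condition and without knowledge of the cardinality.

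## 1. INTRODUCTION

In the denoising problem one observes $y=y_0+e\in\mathbb R^m$, where $e\sim N(0,\sigma^2I)$ and $\sigma>0$ is known, and has to estimate $y_0$. We describe the clean signal through a dictionary $D\in\mathbb R^{m\times n}$:

$$y=Dx+b+e. \tag{1.1}$$

The representation $x$ belongs to a closed model set $\mathcal M\subseteq\mathbb R^n$, and $b=y_0-Dx$ is whatever the model misses. The main case is the set $\mathcal M$ of $K$-sparse vectors.

Giryes and Elad [1] studied this problem for three greedy-like methods: CoSaMP, Subspace Pursuit (SP) and Iterative Hard Thresholding (IHT). They bounded the squared error by a multiple of $K\sigma^2\log n+\|b\|^2$. Later work sharpened the logarithm and the constants until they became optimal in the minimax sense.

Representations usually have more structure than sparsity. Their supports form runs or trees, and their values are correlated. The natural benchmark is then $M_D(\sigma)$, the smallest mean squared error with which any estimator recovers $Dx$ when $x$ is drawn from a prior $Q$ and $b=0$. It can be far below even the oracle's error $K\sigma^2$.

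We show that an IHT-type iteration nearly attains this benchmark for every prior on $K$-sparse vectors with a finite second moment. If the RIP constant satisfies $\delta_{3K}\le\varepsilon^3$ with $\varepsilon\le1/4$, then

$$E\|D\hat x-Dx\|^2\le(1+C\varepsilon)\,M_D\big((1+4\varepsilon)\sigma\big), \tag{1.2}$$

up to a term that decays geometrically with the number of iterations. For any $\delta_{3K}<1/2$ the same holds with larger constants. The bound has no logarithmic factor and no additive statistical remainder. The prior is accessed only through its denoiser for white noise, which does not involve $D$.

Section 2 reviews earlier guarantees and describes the algorithm. Section 3 proves the main bounds. Section 4 treats an unknown cardinality and RIP constants close to one. Section 5 gives two examples, and Section 6 concludes.

## 2. BACKGROUND

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $g$ is a standard Gaussian vector, and $C$ is an absolute constant that may change between appearances. The RIP constant $\delta_k$ is the least $\delta$ such that

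$$(1-\delta)\|v\|^2\le\|Dv\|^2\le(1+\delta)\|v\|^2 \tag{2.1}$$

for all $k$-sparse $v$. For a general model, let $\delta[p]$ be the least $\delta$ such that (2.1) holds on the span of $u_1-x,\dots,u_p-x$ for all $x,u_1,\dots,u_p\in\mathcal M$. For $K$-sparse vectors, $\delta[p]\le\delta_{(p+1)K}$. If $\delta[2]\le\delta$, polarization gives

$$|\langle(I-D^TD)(u-x),u'-x\rangle|\le\delta\|u-x\|\,\|u'-x\|,\qquad x,u,u'\in\mathcal M. \tag{2.2}$$

The result that we improve is the following.

**Theorem 2.1 (Theorem 3.1 in [1])** *Let $D$ have normalized columns, let $y=Dx+e$, and let $x_T$ keep the $K$ leading entries of $x$. Assume $\delta_{3K}\le0.139$ for SP, $\delta_{4K}\le0.1$ for CoSaMP, or $\delta_{3K}\le1/\sqrt{32}$ for IHT. Then, with probability above $1-(\sqrt{\pi(1+a)\log n}\,n^a)^{-1}$,*

$$\|D(x-\hat x)\|\le C_\delta\Big(\sigma\sqrt{(1+a)K\log n}+\|D(x-x_T)\|\Big),$$

*where $C_\delta$ depends only on the RIP constants.*

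Under a restricted eigenvalue condition, Slope attains the rate $K\sigma^2\log(en/K)$ without knowing $K$ [2]. Sorted concave penalties pay the logarithm only for the weak entries [3]. Ndaoud [4] obtained such rates for a variant of IHT, with the exact minimax constants as the RIP constant vanishes. These bounds depend on the magnitudes of the entries and cannot benefit from dependence among them. Model-based IHT [5, 6] exploits a structured set $\mathcal M$, but not a distribution on it.

Guarantees that involve a prior have needed further assumptions. Efficient posterior samplers are known for spike-and-slab priors with random matrices [7, 8]. Message passing can be analyzed with non-separable Lipschitz denoisers, asymptotically and for Gaussian matrices [9]. For general priors and matrices, posterior sampling is cryptographically hard even when white-noise denoising is easy [10].

We now describe the algorithm. Let $Q$ be a nonzero Borel measure on $\mathcal M$ with $\int e^{-c\|u\|^2}dQ(u)<\infty$ for all $c>0$. Improper priors are thus allowed. The posterior and the denoiser at noise level $\nu$ are

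$$dQ_{z,\nu}(u)\propto e^{-\|z-u\|^2/2\nu^2}dQ(u),\qquad \eta_\nu(z)=\int u\,dQ_{z,\nu}(u).$$

---

**Algorithm 1** Iterative posterior-mean pursuit

**Require:** $D$, $y$, a level $\tau>\sigma$, a number of iterations $L$, and $\hat x^0\in\mathcal M$.

**for** $\ell=1,\dots,L$: $\quad\hat x^\ell=\eta_\tau\big(\hat x^{\ell-1}+D^T(y-D\hat x^{\ell-1})\big)$.

**Plain output:** $\hat x^L$.

**Dithered output**, with parameter $\varepsilon$: draw $\zeta\sim N(0,\varepsilon\tau^2I)$ independently and return $\hat x=\eta_\tau\big(\hat x^L+D^T(y-D\hat x^L)+\zeta\big)$.

---

If the support of $Q$ is the set of all $K$-sparse vectors, then, ties aside, the loop becomes IHT as $\tau\to0$. The loop itself is the known plug-and-play iteration with an MMSE denoiser. Xu et al. [11] proved that it converges to stationary points. Liu et al. [12] gave recovery bounds proportional to $\|e\|$ for denoisers that satisfy a Lipschitz condition. Leong and Traonmilin [13] analyzed related iterations under the RIP by treating the denoisers as approximate projections. To our knowledge, the error of this iteration has not been compared with the MMSE for a general prior.

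## 3. DENOISING GUARANTEES

We begin with the benchmark. Suppose that $x$ were observed directly, as $x+\nu g$. The posterior mean and a posterior sample would then have the risks

$$R_\nu(x)=E\|\eta_\nu(x+\nu g)-x\|^2,\qquad S_\nu(x)=E\int\|u-x\|^2dQ_{x+\nu g,\nu}(u). \tag{3.1}$$

Two things separate Algorithm 1 from this experiment. First, the input of the denoiser contains interference that depends on the noise, and the Lipschitz constant of $\eta_\tau$ can be arbitrarily large. Second, the noise $D^Te$ is far from white, since its covariance has rank at most $m$.

We handle both through one convex function. Fix $x\in\mathcal M$, write $h=u-x$, and for $v\in\mathbb R^n$ and $\beta>0$ set

$$F(v,\beta)=\tau^2\log\int\exp\Big(\frac{\langle v,h\rangle-\beta\|h\|^2/2}{\tau^2}\Big)dQ(u).$$

After normalization, the integrand defines the posterior $Q_{x+v/\beta,\,\tau/\sqrt\beta}$. Let $\bar h$ and $V$ be the means of $h$ and $\|h\|^2$ under it. The function $F$ is smooth and jointly convex, and

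$$\nabla_vF=\bar h,\qquad\partial_\beta F=-V/2,\qquad\nabla_v^2F=\operatorname{Cov}(h)/\tau^2. \tag{3.2}$$

Since $|\langle v,h\rangle|\le\|v\|^2/\beta+\beta\|h\|^2/4$, we have $|F|=O(1+\|v\|^2)$, locally uniformly in $\beta$. The same holds for $V$, because $\beta V/4\le F(v,\beta/2)-F(v,\beta)$ by convexity. This justifies the differentiations and Gaussian integrations by parts below.

The first lemma deals with interference. Bounding a posterior by a difference of log-partition functions at a raised temperature is an idea from exponential weighting and localized PAC-Bayesian analysis [14, 15].

**Lemma 3.1** *Suppose $|\langle w,u-x\rangle|\le\omega\|u-x\|$ for all $u\in\mathcal M$, and let $\bar h$ and $V$ be evaluated at $(\xi+w,1)$. For every vector $\xi'$ and all $\beta,c>0$,*

$$\frac{1-\beta}2V\le F(\xi',\beta)-F(\xi,1+c)+\langle\xi-\xi'+w,\bar h\rangle+\frac{\omega^2}{2c}.$$

*Moreover, $|\langle w,\bar h\rangle|\le\omega\sqrt V$.*

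*Proof:* Convexity and (3.2) give

$$F(\xi',\beta)\ge F(\xi+w,1)+\langle\xi'-\xi-w,\bar h\rangle+\tfrac{1-\beta}2V.$$

The bound $\langle w,h\rangle\ge-c\|h\|^2/2-\omega^2/2c$ gives $F(\xi+w,1)\ge F(\xi,1+c)-\omega^2/2c$. Combining the two proves the first claim. The second follows from Jensen's inequality. □

The second lemma deals with colored noise. Its proof uses the interpolation proof of the Sudakov–Fernique inequality [16] and a form of Verdú's mismatched estimation identity [17]. For a centered Gaussian vector $\xi$, write $\xi\preceq\beta$ if

$$E\langle\xi,u-u'\rangle^2\le\beta\tau^2\|u-u'\|^2\quad\text{for all }u,u'\in\mathcal M.$$

Write $\xi\succeq\beta$ if the reverse inequality holds for all such pairs.

**Lemma 3.2** *Let $\xi'\preceq\beta_1$ and $\xi\succeq\beta_0$, where $\beta_0,\beta_1>0$. For every $\beta_2\ge\beta_0$,*

$$EF(\xi',\beta_1)-EF(\xi,\beta_2)\le\frac12\int_{\beta_1}^{\beta_0}R_{\tau/\sqrt\beta}(x)\,d\beta+\frac{\beta_2-\beta_0}2S_{\tau/\sqrt{\beta_0}}(x).$$

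*If $\beta_0\le\beta_1$, the integral is nonpositive and may be dropped.*

*Proof:* Let $\xi_0,\xi_1$ be independent centered Gaussian vectors with covariances $\Sigma_0,\Sigma_1$, and put $\xi_t=\sqrt{1-t}\,\xi_0+\sqrt t\,\xi_1$. Integration by parts and (3.2) yield

$$\frac d{dt}EF(\xi_t,\beta)=\frac1{4\tau^2}E\big[(u-u')^T(\Sigma_1-\Sigma_0)(u-u')\big],$$

where $u,u'$ are independent samples from the posterior at $(\xi_t,\beta)$. Only differences of points of $\mathcal M$ appear on the right. Hence, with $N(\beta)=EF(\sqrt\beta\,\tau g,\beta)$,

$$EF(\xi',\beta_1)\le N(\beta_1),$$

$$EF(\xi,\beta_2)\ge EF(\sqrt{\beta_0}\,\tau g,\beta_2)\ge N(\beta_0)-\frac{\beta_2-\beta_0}2S_{\tau/\sqrt{\beta_0}}(x).$$

The last step uses convexity in $\beta$, and the fact that the posterior at $(\sqrt\beta\,\tau g,\beta)$ is the one in (3.1) with $\nu=\tau/\sqrt\beta$. Another integration by parts gives

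$$N'(\beta)=\tfrac12E(V-\|\bar h\|^2)-\tfrac12EV=-\tfrac12R_{\tau/\sqrt\beta}(x).$$

Integrating this identity from $\beta_1$ to $\beta_0$ completes the proof. □

Our first theorem has the form of Theorem 2.1. The term $K\sigma^2\log n$ is replaced by the white-noise risk at the given representation.

**Theorem 3.3** *Let $\delta[2]\le\delta<1/2$, and choose $\tau$ so that $\mu:=1-(1+\delta)\sigma^2/\tau^2>2\delta$. Put*

$$\theta=\frac12+\frac\delta\mu<1,\qquad\sigma_*=\frac{\tau^2}{\sigma\sqrt{1-\delta}}.$$

*For every $Q$, every $y_0$, every $x\in\mathcal M$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$\|D\hat x^L-y_0\|\le\frac{\sqrt{2S_{\sigma_*}(x)}}{(1-\theta)^{3/2}}+\frac{5\big(\|y_0-Dx\|+\sigma\sqrt{2t}\big)}{\mu(1-\theta)}+2\theta^L\|\hat x^0-x\|. \tag{3.3}$$

*The right side with $t=0$ bounds $(E\|D\hat x^L-y_0\|^2)^{1/2}$.*

*Proof:* Each $\hat x^\ell$ is the mean of a probability measure on $\mathcal M$, a point mass when $\ell=0$. Let $V_\ell$ be the mean of $\|u-x\|^2$ under that measure. We track $V_\ell$ in place of the error itself.

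By (1.1), the input of the denoiser at step $\ell$ is $x+\xi+w$, where

$$\xi=D^Te,\qquad w=(I-D^TD)(\hat x^{\ell-1}-x)+D^Tb.$$

Averaging (2.2) over the previous measure shows that $w$ satisfies the hypothesis of Lemma 3.1 with

$$\omega=\delta\sqrt{V_{\ell-1}}+\sqrt{1+\delta}\,\|b\|. \tag{3.4}$$

Set $c=\mu/(4(1-\theta))$ and $\Delta(e)=F(\xi,1-\mu)-F(\xi,1+c)\ge0$. This quantity is the same at every step. Lemma 3.1 with $\xi'=\xi$ and $\beta=1-\mu$ gives

$$\mu V_\ell\le2\Delta(e)+2\omega\sqrt{V_\ell}+\omega^2/c.$$

Solving this quadratic inequality, we obtain

$$\sqrt{V_\ell}\le\sqrt{2\Delta(e)/\mu}+\kappa\omega,\qquad\kappa=\frac{1+\sqrt{1+\mu/c}}\mu\le\frac{4-2\theta}\mu.$$

Here $\kappa\le3/\mu$ and $\kappa\delta\le(4-2\theta)(\theta-\frac12)=\theta-2(1-\theta)^2\le\theta$. Iterating with (3.4) gives

$$\sqrt{V_L}\le\theta^L\|\hat x^0-x\|+\frac{\sqrt{2\Delta(e)/\mu}+3\sqrt{1+\delta}\,\|b\|/\mu}{1-\theta}. \tag{3.5}$$

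By the RIP, $\xi\preceq1-\mu$ and $\xi\succeq\beta_0:=(1-\delta)\sigma^2/\tau^2$. We have $\beta_0\le1-\mu$, $\tau/\sqrt{\beta_0}=\sigma_*$ and $1-\beta_0\le\mu+2\delta\le2\mu$. Since $1-\theta\le1/2$, Lemma 3.2 gives

$$E\,\frac{2\Delta(e)}\mu\le\frac{c+2\mu}\mu S_{\sigma_*}(x)\le\frac{5\,S_{\sigma_*}(x)}{4(1-\theta)}. \tag{3.6}$$

It remains to pass to the signal domain. Put

$$f(e)=\frac{\sqrt{2(1+\delta)\Delta(e)/\mu}}{1-\theta},\qquad B=\frac5{\mu(1-\theta)}.$$

By (3.6), $Ef(e)^2\le2S_{\sigma_*}(x)/(1-\theta)^3$. Inequality (3.5) is deterministic and uses only the decomposition (1.1). It therefore remains true with $(e,b)$ replaced by $(e',b+e-e')$, for any $e'\in\mathbb R^m$. Since $\|D\hat x^L-y_0\|\le\sqrt{(1+\delta)V_L}+\|b\|$, we obtain

$$\|D\hat x^L-y_0\|\le\inf_{e'}\{f(e')+B\|e-e'\|\}+B\|b\|+2\theta^L\|\hat x^0-x\|. \tag{3.7}$$

The infimum lies between $0$ and $f(e)$, which proves the mean-square claim. It is also a $B$-Lipschitz function of $e$. By Gaussian concentration, it exceeds its mean by more than $B\sigma\sqrt{2t}$ with probability at most $e^{-t}$. This proves (3.3). □

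Theorem 3.3 loses a constant factor, and it compares the algorithm with a posterior sample, whose Bayes risk is twice that of the posterior mean. When the RIP constant is small, the dithered step removes both losses.

**Theorem 3.4** *Let $0<\varepsilon\le1/4$, $\delta[2]\le\varepsilon^3$ and $\tau^2=\sigma^2/(1-\varepsilon-4\varepsilon^3)$. In (1.1), let $(x,b)$ be deterministic, or random and independent of $e$. Let $\bar R$ and $\bar S$ be the suprema of $ER_\nu(x)$ and $ES_\nu(x)$ over $\nu\in[\sigma,(1+2\varepsilon)\sigma]$. For every $Q$, the dithered output satisfies*

$$\sqrt{E\|D\hat x-y_0\|^2}\le\sqrt{\bar R+C\varepsilon\bar S}+C\varepsilon^{-5/2}\sqrt{E\|b\|^2}+C\big(\tfrac9{16}\big)^L\sqrt{E\|\hat x^0-x\|^2}. \tag{3.8}$$

*Proof:* Condition on $(x,b)$ and use the notation of the previous proof with $\delta=\varepsilon^3$. Then $\mu\ge\varepsilon$, $\theta\le9/16$, and

$$\sigma_*\le\frac{\sigma}{1-\varepsilon-5\varepsilon^3}\le(1+2\varepsilon)\sigma.$$

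The last input of the denoiser is $x+\xi+\zeta+w$, and $\zeta$ is independent of $(\xi,w)$. By (3.4), we may take $\omega^2\le2\varepsilon^6V_L+3\|b\|^2$. Let $\bar h=\hat x-x$ and $V$ refer to this last step. Define

$$\xi'=\xi+(1-\varepsilon)\zeta,\qquad\beta_1=1-2\varepsilon^2-2\varepsilon^3,\qquad\Delta'=F(\xi',\beta_1)-F(\xi+\zeta,1+\varepsilon^3).$$

Apply Lemma 3.1 with $\xi+\zeta$ in place of $\xi$, with $\beta=\beta_1$ and $c=\varepsilon^3$. Using $\omega\sqrt V\le\varepsilon^3V/2+\omega^2/2\varepsilon^3$, we get

$$\big(\varepsilon^2+\tfrac12\varepsilon^3\big)V\le\Delta'+\varepsilon\langle\zeta,\bar h\rangle+\omega^2/\varepsilon^3.$$

The independence of $\zeta$ allows integration by parts, and (3.2) gives $E\langle\zeta,\bar h\rangle=\varepsilon E(V-\|\bar h\|^2)$. Also, averaging (2.2) gives $\|D\bar h\|^2\le\|\bar h\|^2+\delta V$, and $\delta\le\varepsilon/2$. Hence

$$E\|D\bar h\|^2\le E\big[\|\bar h\|^2+\tfrac\varepsilon2V\big]\le\varepsilon^{-2}E\Delta'+2\varepsilon EV_L+3\varepsilon^{-5}\|b\|^2. \tag{3.9}$$

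Next, $\xi'\preceq\beta_1$ and $\xi+\zeta\succeq\beta_0':=1-5\varepsilon^3$, because

$$(1+\delta)\frac{\sigma^2}{\tau^2}+(1-\varepsilon)^2\varepsilon\le\beta_1,\qquad(1-\delta)\frac{\sigma^2}{\tau^2}+\varepsilon\ge\beta_0'.$$

Lemma 3.2 therefore gives

$$\varepsilon^{-2}E\Delta'\le\frac1{2\varepsilon^2}\int_{\beta_1}^{\beta_0'}R_{\tau/\sqrt\beta}(x)\,d\beta+3\varepsilon S_{\tau/\sqrt{\beta_0'}}(x).$$

Here $0\le\beta_0'-\beta_1\le2\varepsilon^2$, and all the noise levels lie in $[\sigma,\sigma_*]$. After averaging over $(x,b)$, the right side is at most $\bar R+3\varepsilon\bar S$. Finally, (3.5) and (3.6) give

$$EV_L\le C\big(\bar S+\varepsilon^{-2}E\|b\|^2+\theta^{2L}E\|\hat x^0-x\|^2\big).$$

Substitute both bounds into (3.9) and use $D\hat x-y_0=D\bar h-b$. □

In both theorems, $x$ need not be drawn from $Q$. When it is, the algorithm can be compared with the best estimator for the same dictionary. Define

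$$M_D(\nu)=\inf_\phi E\|\phi(Dx+\nu g)-Dx\|^2,$$

where the infimum is over all measurable maps. Let $M(\nu)$ be the same quantity for $D=I$. No estimator in our problem has error below $M_D(\sigma)$.

**Theorem 3.5** *Let $Q$ be any probability measure on $\mathcal M$ with a finite second moment, let $x\sim Q$, and let $y=Dx+e$.*

*(i) Under the conditions of Theorem 3.3, there is a constant $C_1$, depending only on $\delta$ and $\tau/\sigma$, such that*

$$\limsup_{L\to\infty}E\|D\hat x^L-Dx\|^2\le C_1M_D(C_1\sigma).$$

*(ii) Under the conditions of Theorem 3.4,*

$$\limsup_{L\to\infty}E\|D\hat x-Dx\|^2\le(1+C\varepsilon)M_D\big((1+4\varepsilon)\sigma\big).$$

*For finite $L$, the only additional terms are the geometric ones in (3.3) and (3.8).*

*Proof:* Given the observation, $x$ and a posterior sample are independent and identically distributed. Thus $ER_\nu(x)=M(\nu)$ and $ES_\nu(x)=2M(\nu)$. Since $M$ is nondecreasing, the two limits are at most

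$$\frac{4M(\sigma_*)}{(1-\theta)^3}\qquad\text{and}\qquad(1+C\varepsilon)M\big((1+2\varepsilon)\sigma\big), \tag{3.10}$$

respectively. It remains to compare $M$ with $M_D$.

Let $J(t_1,t_2)$ be the mutual information between $x$ and $(\sqrt{t_1}\,x+g,\ \sqrt{t_2}\,Dx+g')$, where $g'$ is an independent standard Gaussian vector. The I-MMSE formula [18, 19] states that

$$\partial_1J=\tfrac14E\|x-x'\|^2,\qquad\partial_2J=\tfrac14E\|D(x-x')\|^2,$$

where $x'$ is a posterior sample. The RIP gives $(1-\delta)\partial_1J\le\partial_2J\le(1+\delta)\partial_1J$. Differentiating along the segments from $((1\pm\delta)t,0)$ to $(0,t)$, we obtain

$$J((1-\delta)t,0)\le J(0,t)\le J((1+\delta)t,0).$$

This is an instance of the entropic Kneser–Poulsen inequality [20].

The functions $J(t,0)$ and $J(0,t)$ are concave, with derivatives $M(t^{-1/2})/2$ and $M_D(t^{-1/2})/2$. For $t=\nu^{-2}$ and $0<\lambda<1$, it follows that

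$$\frac{\lambda t}2M(\nu)\le J(t,0)-J((1-\lambda)t,0)\le J\Big(0,\frac t{1-\delta}\Big)-J\Big(0,\frac{(1-\lambda)t}{1+\delta}\Big).$$

Bounding the last difference through the derivative at its left endpoint gives

$$M(\nu)\le\Big(1+\frac{2\delta}{\lambda(1-\delta^2)}\Big)M_D\Big(\nu\sqrt{\frac{1+\delta}{1-\lambda}}\Big). \tag{3.11}$$

For (i), take $\lambda=1/2$. For (ii), take $\lambda=\varepsilon$ and $\delta=\varepsilon^3$. The square root is then at most $1+\varepsilon$, and $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$. □

## 4. UNKNOWN CARDINALITY AND LARGE RIP CONSTANTS

Theorem 3.3 is useful even when nothing is known beyond sparsity. Let $\mathcal M$ be the set of $s$-sparse vectors, where $s\le n$ is any order with $\delta_{3s}\le\delta<1/2$. Put $\Lambda(k)=k\log(\mathrm en/k)$ and $\Lambda(0)=0$. We use a complexity prior in the spirit of [21]:

$$Q=\sum_{|T|\le s}\exp(-8\Lambda(|T|))\,(2\pi\sigma_*^2)^{-|T|/2}\operatorname{Leb}_T. \tag{4.1}$$

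Here $\operatorname{Leb}_T$ is Lebesgue measure on the vectors supported in $T$, and $\operatorname{Leb}_\emptyset$ is the unit mass at zero.

Under $Q_{z,\tau}$, the weight of $T$ is a function of $|T|$ times $\prod_{i\in T}\exp(z_i^2/2\tau^2)$, and $\eta_\tau(z)_i=z_i\Pr(i\in T)$. A forward–backward recursion over the position and the number of selected entries computes $\eta_\tau$ in $O(ns)$ operations.

**Corollary 4.1** *Run Algorithm 1 with (4.1), with $\hat x^0=0$, and with $\tau$ as in Theorem 3.3. Let $y_0$ be arbitrary, let $x$ have $K\le s$ nonzeros, and suppose $\theta^L\|x\|\le\sigma$. With probability at least $1-e^{-t}$,*

$$\|D\hat x^L-y_0\|\le C_2\Big(\|y_0-Dx\|+\sigma\sqrt{\Lambda(K)+1+t}\Big),$$

*where $C_2$ depends only on $\delta$ and $\tau/\sigma$.*

*Proof:* It suffices to show that $S_{\sigma_*}(x)\le\sigma_*^2(90\Lambda(K)+26)$. Rescale so that $\sigma_*=1$, let $z=x+g$, and let $T_0$ be the support of $x$. A posterior sample picks $T$ with probability

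$$p_T\propto\exp\big(\|z_T\|^2/2-8\Lambda(|T|)\big),$$

and then adds standard Gaussian noise to $z_T$ on $T$. Let $A_1,A_2,A_3$ be the expectations, over $g$ and $T$, of $\Lambda(|T|)$, $\|g_T\|^2$ and $\|z_{T_0\setminus T}\|^2$.

We have $\sum_T\exp(-2\Lambda(|T|))\le\sum_{k\ge0}\exp(-k)\le2$. Also, $E\exp(\|g_T\|^2/4)=2^{|T|/2}\le\exp(\Lambda(|T|)/2)$. Jensen's inequality therefore gives

$$E\max_T\big\{\tfrac14\|g_T\|^2-\tfrac52\Lambda(|T|)\big\}\le\log2,\qquad\text{so}\qquad A_2\le10A_1+4\log2.$$

The same summability bounds the entropy of $(p_T)$ by $2\sum_Tp_T\Lambda(|T|)+\log2$. The logarithm of the normalizer of $(p_T)$ equals the mean exponent plus this entropy, and it is at least the exponent at $T_0$. Moreover,

$$\|z_{T_0}\|^2-\|z_T\|^2\ge\|z_{T_0\setminus T}\|^2-\|g_T\|^2.$$

Together these give $(A_3-A_2)/2+6A_1\le8\Lambda(K)+\log2$, and hence $A_3/2+A_1\le8\Lambda(K)+3\log2$.

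Finally, $\|x_{T_0\setminus T}\|^2\le2\|z_{T_0\setminus T}\|^2+2\|g_{T_0}\|^2$. Thus

$$S_1(x)\le A_1+A_2+2A_3+2K\le90\Lambda(K)+26.\qquad\square$$

Each condition of Theorem 2.1 implies $\delta_{3K}<1/2$. Applying the corollary with $s=K$ and the representation $x_T$ recovers the form of that theorem, at the same probability. The factor $(1+a)K\log n$ improves to $\Lambda(K)+(1+a)\log n$. The known minimax rate [2, 4] is therefore the special case of Theorem 3.3 for one prior.

The restriction $\delta<1/2$ can be lifted by using the RIP at a higher order. We take a long gradient step and then damp the update, as in the Frank–Wolfe method:

$$\hat x^\ell=(1-\alpha)\hat x^{\ell-1}+\alpha\,\eta_\tau\big(\hat x^{\ell-1}+\gamma D^T(y-D\hat x^{\ell-1})\big). \tag{4.2}$$

The model $\mathcal M$ and the measure $Q$ are again arbitrary, and $\hat x^0\in\mathcal M$.

**Theorem 4.2** *Let $\delta[p]\le\delta<1$ for an integer $p\ge384/(1-\delta)$. Set*

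$$\gamma=\frac{28}{1-\delta},\qquad\alpha=\frac1{64\gamma},\qquad\tau=2\gamma\sigma,\qquad\sigma_*=\frac{4\gamma\sigma}{\sqrt{1-\delta}}.$$

*For every $y_0$ and $x\in\mathcal M$, with probability at least $1-e^{-t}$, iteration (4.2) satisfies*

$$\|D\hat x^L-y_0\|\le3\sqrt{\gamma S_{\sigma_*}(x)}+3\|y_0-Dx\|+4\sigma\sqrt{2t}+3(1-\alpha/4)^{L/2}\|\hat x^0-x\|.$$

*The right side with $t=0$ bounds the root mean squared error. The conclusion of Theorem 3.5(i) holds for (4.2), with a constant depending only on $\delta$.*

*Proof:* The current iterate is the mean of a probability measure $\pi$ on $\mathcal M$. Each step replaces $\pi$ by $(1-\alpha)\pi$ plus $\alpha$ times a posterior. Let $d$ be the current iterate minus $x$, and put

$$r=Dd-b,\qquad H=\int\|u-x\|^2d\pi(u),\qquad\Phi=\frac{\|r\|^2}2+\frac H{16\gamma}.$$

Following Maurey's sampling argument, apply (2.1) to the average of $p$ independent copies of $u-x$, with $u\sim\pi$. Taking expectations gives

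$$(1-\delta)\|d\|^2\le\|Dd\|^2+2H/p\le2\|r\|^2+2\|b\|^2+2H/p. \tag{4.3}$$

The input of the denoiser is $x+\xi+w$, with $\xi=\gamma D^Te$ and $w=d-\gamma D^Tr$. We may take $\omega=\|d\|+\sqrt2\gamma\|r\|$. Apply Lemma 3.1 with $\xi'=\xi$, $\beta=1/2$ and $c=2\gamma^2$, and write $\Delta=F(\xi,1/2)-F(\xi,1+c)$. We have $\langle d,\bar h\rangle\le2\|d\|^2+V/8$ and $\omega^2/2c\le\|d\|^2+\|r\|^2$. Together with (4.3), this gives

$$\gamma\langle r,D\bar h\rangle+\frac V8\le3\|d\|^2+\|r\|^2+\Delta\le\frac\gamma4\big(\|r\|^2+\|b\|^2\big)+\frac H{64}+\Delta. \tag{4.4}$$

The step changes $r$ by $\alpha D(\bar h-d)$ and $H$ by $\alpha(V-H)$. Also,

$$\|D(\bar h-d)\|^2\le4(V+H),\qquad\langle r,Dd\rangle\ge\tfrac12(\|r\|^2-\|b\|^2).$$

Using these bounds and (4.4), the next value $\Phi^+$ of the potential satisfies

$$\frac{\Phi^+-\Phi}\alpha\le\langle r,D\bar h\rangle-\langle r,Dd\rangle+\frac{3V-H}{32\gamma}\le-\frac\Phi4+\frac34\|b\|^2+\frac\Delta\gamma.$$

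Initially $\Phi\le3\|\hat x^0-x\|^2+\|b\|^2$. Iterating gives

$$\|D\hat x^L-y_0\|^2\le8\Delta/\gamma+8\|b\|^2+6(1-\alpha/4)^L\|\hat x^0-x\|^2.$$

Since $\xi\preceq1/2$ and $\xi\succeq(1-\delta)/4$, Lemma 3.2 gives $E[8\Delta/\gamma]\le9\gamma S_{\sigma_*}(x)$. This proves the mean-square claim.

Replacing $(e,b)$ by $(e',b+e-e')$ moves $y_0$ by $e-e'$. The argument of (3.7) therefore applies with Lipschitz constant $1+\sqrt8\le4$, and gives the tail bound. The last claim follows from (3.11), whose proof needs only $\delta[1]\le\delta<1$. □

## 5. EXAMPLES

The first example shows how much the new benchmark can gain. Let the support of $x$ be a uniformly placed run of $K$ consecutive indices. On the run, let $x$ be centered Gaussian with covariance $\Sigma=\sigma^2(\mathbf 1\mathbf 1^T+I/K)$. This prior is a mixture of at most $n$ Gaussians, so $\eta_\tau$ has a closed form and the algorithm runs in polynomial time.

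The mutual information is concave in the signal-to-noise ratio, and the location of the run contributes at most $\log n$ to it. For $\nu\ge\sigma$, this gives

$$M(\nu)\le2\nu^2J(\nu^{-2},0)\le\nu^2\big(2\log n+\log\det(I+\Sigma/\sigma^2)\big)\le\nu^2\big(2\log n+1+\log(1+K)\big).$$

By (3.10), Algorithm 1 has error $O(\sigma^2\log n)$ for every dictionary with $\delta_{3K}\le0.49$. In contrast, the support oracle has error $K\sigma^2$. The refined benchmark $\sum_i\min(x_i^2,\sigma^2)$ used in [1] also has mean of order $K\sigma^2$.

The second example shows that the increase of the noise level in (3.10) is needed by every estimator, regardless of its running time.

**Proposition 5.1** *For every $\delta\in(0,1)$ there is a $c>0$, and a sequence of dictionaries with $\delta_{3K}\le\delta$ and of priors on $K$-sparse vectors, along which $M_D(\sigma)/M((1+c)\sigma)\to\infty$.*

*Proof:* Take $\sigma=1$, $n=K^2$ and $K\to\infty$. By [22], for some $C_0=C_0(\delta)$ there are matrices with entries $\pm m^{-1/2}$, with $m=\lceil C_0K\log K\rceil$ and $\delta_{3K}\le\delta$. Split the coordinates into $K$ blocks of size $K$. Independently in each block, place one entry $\pm A$ with a uniform position and sign, where $A^2=2(1+c)^6\log K$.

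In white noise of level $1+c$, round to $\pm A$ every entry whose magnitude exceeds $A/(1+c)$, and set the others to zero. A zero entry is misclassified with probability at most $K^{-(1+c)^2}$, and a nonzero entry with probability $o(1)$. Hence $M(1+c)=o(KA^2)$.

Suppose that $M_D(1)=o(KA^2)$ along a subsequence. Round the optimal estimate to the nearest point $Du$ with $u$ in the support of the prior. By the RIP, the expected number of wrong blocks is $o(K)$. Fano's inequality and the independence of the blocks give $J(0,1)\ge(1-o(1))K\log K$.

On the other hand, $E\|Dx\|^2=KA^2$, so the capacity of the Gaussian channel gives

$$J(0,1)\le\frac m2\log\Big(1+\frac{KA^2}m\Big)=\Big(\frac{C_0}2\log\Big(1+\frac{2(1+c)^6}{C_0}\Big)+o(1)\Big)K\log K.$$

The coefficient is below one at $c=0$, and therefore also for small $c>0$. This is a contradiction. □

## 6. CONCLUSION

Under the RIP, a greedy-like iteration turns the white-noise denoiser of any prior into a near-MMSE denoiser for the dictionary model. The near-oracle bound of [1] corresponds to one choice of prior, and structured priors can give much smaller errors.

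The guarantees concern Algorithm 1 and its damped form. They say nothing new about the unmodified SP, CoSaMP and IHT, or about the stagewise versions proposed in [1]. They also assume an exact posterior mean, so the method is efficient when that denoiser is. The effect of an approximate, learned denoiser and the best dependence on $\delta$ in (1.2) remain open.
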